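# The Exact Efficiency of Renewable Robust Regression with Polynomial Memory under Gaussian Design and Arbitrary Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a renewable estimator can match the full-data oracle when an i.i.d. sample may arrive in any order. We consider linear regression with $d$ standard Gaussian covariates, a coefficient vector in a fixed ball, and an error density whose logarithm is Lipschitz. This covers the likelihoods behind quantile and Huber regression, as well as Student errors. Let the memory be $d^a$ bits with $k<a<k+1$ for an integer $k\ge1$. Let the sample size $n$ be polynomial in $d$ and polynomially larger than the memory. We prove that the minimax squared error in the worst order is $(1+o(1))\,d/(nI_k)$, where $I_k$ is the part of the Fisher information carried by polynomials of degree $k$ in the covariates. The lower bound applies to every updating rule, and an algorithm that does not know the error law attains it. Since $I_k$ is always smaller than the Fisher information, oracle efficiency needs $n^{1-o(1)}$ bits in this regime, although nearly linear memory in $d$ suffices in i.i.d. order. For general local estimation problems with bounded likelihood ratios and scores, we also bound the loss of efficiency above and below by Kolmogorov widths of the scores.

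## 1 Introduction

### 1.1 Problem Setup and Challenges

We observe $n$ independent copies $Z_i=(X_i,Y_i)$ from the model
$$
Y=X^\top\theta+\varepsilon,\qquad X\sim N(0,\mathrm{Id}_d),\qquad |\theta|\le R, \tag{1}
$$
where $\varepsilon$ is independent of $X$ and has density $f$. The data arrive in chunks $\mathcal D_1,\mathcal D_2,\dots$. A *renewable algorithm with $B$ bits* starts from a fixed state and computes
$$
T_t=\mathcal R_t(T_{t-1};\mathcal D_t,\zeta)\in\{0,1\}^B .
$$
The maps $\mathcal R_t$ are arbitrary measurable maps. The random seed $\zeta$ is independent of the data and is not charged to the memory. The estimator is a function of the last state and of $\zeta$.

Data are often sorted by time, site or value before they are transmitted, so a chunk need not resemble the whole sample. We call an ordering of the sample, cut into consecutive chunks, an *arrangement*. For a loss $\mathcal L$ we put
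$$
\mathbb E^*[\mathcal L]=\mathbb E_{Z_1,\dots,Z_n}\ \max_{\text{arrangements}}\ \mathbb E_\zeta[\mathcal L].
$$
No observation is changed, added or removed. If the output of an algorithm has the same law in all arrangements, then $\mathbb E^*$ is its usual risk. Our object is
$$
\mathfrak R^*(B)=\inf_{B\text{-bit algorithms}}\ \sup_{|\theta|\le R}\ \frac nd\,\mathbb E_\theta^*|\widehat\theta-\theta|^2 .
$$

The first challenge is adaptivity. An algorithm may learn about $\theta$ from early data and then decide what to store, so it need not be a sum, a mergeable summary or a symmetric function of the sample.

The second challenge is that the pooled data must remain an i.i.d. sample from (1). Hard instances built from worst-case matrices are therefore unavailable.

The third challenge is precision. When the error variance is finite, robust regression improves on least squares by a constant factor. Only an exact constant can tell whether this improvement survives.

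### 1.2 Existing Works and Motivations

Online updating is well developed for chunks that are themselves random samples; see Schifano et al. (2016), Chen et al. (2019) and Luo and Song (2020). Chen, Fang and Lin (2022) point out that exact agreement with the oracle rests on closed-form expressions, which robust estimators lack. For a scalar covariate, they recover the performance of composite quantile regression (Zou and Yuan 2008) by interpolating finitely many kernel sums. With fixed nodes and a common bandwidth, these sums do not depend on the arrangement. This raises our question: can their method, or any other, combine oracle efficiency with indifference to the arrangement when there are many covariates?

The closest algorithmic work is Huggins et al. (2017), who summarize generalized linear models by polynomial sums. Our estimator stores sums of that kind. It chooses among them by score matching (Hyvärinen 2005).

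Memory lower bounds in i.i.d. order include Braverman et al. (2024) and Wu et al. (2026). In that order our problem has no loss of efficiency. For worst-case inputs, Li et al. (2014) reduce streaming algorithms to linear sketches, but they need deletions. Li et al. (2021) show that approximating $\|Ax\|_p$ within a factor $1\pm\eta$ can require about $\eta^{-2}$ bits unless $p$ is an even integer. Chen et al. (2026) combine an index reduction with Hermite truncation for streaming attention. These two bounds concern function values and do not give estimation risks. The preprint arXiv:2612.28764 shows that exact order invariance forces exponential-family structure on a class of online learners.

Bounding the Fisher information of a short message and then applying the van Trees inequality is the method of Barnes et al. (2020). Hiding one relevant coordinate among many is the idea of the index problem (Kremer et al. 1999). A polynomial staircase for *linear* methods appears in Ghorbani et al. (2021). The new ingredient here is a way to split an i.i.d. sample that imposes such a staircase, with its exact constants, on all algorithms.

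### 1.3 Contributions and Article Frame

Let $\log f$ be Lipschitz and let $R$ be fixed. Suppose that $d\to\infty$ and $d^{a+\delta}\le n\le d^{1/\delta}$, where $\delta>0$ and $a>1$ is not an integer. Write $k=\lfloor a\rfloor$, and let $I$ be the Fisher information of $f$.

1. *Exact risk.* We prove that $\mathfrak R^*(d^a)\to1/I_k(R)$, with $I_k$ defined in (2). The optimal algorithm does not use $f$.
2. *Failure of oracle comparability.* We always have $I_k(R)<I$. In i.i.d. order, the same memory attains the oracle value $1/I$.
3. *Optimality of least squares.* Suppose that the error variance is finite and $2<a<3$. As $R\to\infty$, the limiting risk tends to that of least squares. This extends to $a<4$ for symmetric errors, and to every $a>2$ when the fourth moment is infinite.

We also obtain a finite-sample description of the attainable efficiency in general local problems with bounded likelihood ratios and scores.

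Section 2 defines $I_k$. Section 3 presents the algorithm, Section 4 states the theorems, and Section 5 gives examples. The proofs are in the Appendix.

### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. For a probability $P$, we write $Pg=\int g\,dP$ and $\|g\|_P^2=Pg^2$. The $N(0,r^2)$ density is $\varphi_r$. Numbers of bits are rounded down. The constant $C$ may change between occurrences and never depends on $n$ or $d$.

## 2 Preliminary

### 2.1 Polynomial Information

Suppose that $\log f$ is $L$-Lipschitz on $\mathbb R$. Fix a Borel version of $\psi=-f'/f$ with $|\psi|\le L$, and put $I=\mathbb E\psi^2(\varepsilon)$. Let $\mathcal P_k$ consist of the functions
$$
h(y,v)=\sum_{l=0}^{k-1}c_l(y)v^l
$$
with bounded Borel coefficients. For $r\ge0$, let $U\sim N(0,r^2)$ be independent of $\varepsilon$ and put $Y=U+\varepsilon$. Define
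$$
\mathcal C_r(h)=2\mathbb E[h(Y,U)\psi(\varepsilon)]-\mathbb Eh^2(Y,U),\qquad I_k(r)=\sup_{h\in\mathcal P_k}\mathcal C_r(h). \tag{2}
$$
Thus $I-I_k(r)$ is the least squared error in approximating $\psi(\varepsilon)$ by $h(Y,U)$. The corresponding approximation $Xh(Y,X^\top\theta)$ of the score has degree at most $k$ in $X$.

**Lemma 1.** *Suppose that $\log f$ is Lipschitz and $k\ge1$.*

*(i) For $r>0$ there is $h_r\in\mathcal P_k$ such that $I_k(r)=\mathbb Eh_r^2(Y,U)$ and*
$$
\int\{\psi(y-v)-h_r(y,v)\}\,v^l f(y-v)\varphi_r(v)\,dv=0\qquad(y\in\mathbb R,\ 0\le l<k). \tag{3}
$$

*(ii) The function $I_k$ is nonincreasing on $[0,\infty)$ and continuous on $(0,\infty)$. For $r>0$ we have $0<I_k(r)<I$, and $I_k(r)\uparrow I$ as $k\to\infty$.*

*(iii) The limit $I_k(\infty)=\lim_{r\to\infty}I_k(r)$ is the squared norm of the projection of $\psi$, in $L^2(f)$, onto those polynomials of degree less than $k$ that belong to $L^2(f)$.*

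### 2.2 The van Trees Inequality

Let $\nu_K$ be the law with density $K^{-1}\cos^2(\pi u/2K)$ on $[-K,K]$.

**Lemma 2** (Gill and Levit 1995). *Let $(p_u)_{|u|\le K}$ be densities that are absolutely continuous in $u$ at almost every sample point and have bounded Fisher information $J(u)$. Every estimator satisfies*
$$
\int\mathbb E_u(\widehat u-u)^2\,d\nu_K(u)\ge\Big(\int J\,d\nu_K+\pi^2/K^2\Big)^{-1}.
$$

## 3 Methodology

### 3.1 Renewable Polynomial Score Estimation

Let $h\in\mathcal P_k$ have $C^1$ coefficients with bounded derivatives, and fix any $\vartheta\in\mathbb R^d$. Gaussian integration by parts in (1) gives
$$
\mathbb E_\theta\big[Xh-\vartheta\,\partial_vh-\theta\,\partial_yh\big]=0, \tag{4}
$$
where $h$ and its derivatives are evaluated at $(Y,X^\top\vartheta)$. This estimating equation is linear in $\theta$. For every $\vartheta$, its empirical version is determined by the $O(d^k)$ entries of
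$$
\sum_ic_l(Y_i)X_i^{\otimes(l+1)},\qquad \sum_ic_l'(Y_i)X_i^{\otimes l},\qquad \sum_ic_l(Y_i)X_i^{\otimes(l-1)},\qquad 0\le l<k, \tag{5}
$$
where the last sum is omitted for $l=0$. We can therefore choose $\vartheta$ after the stream has ended.

### 3.2 Score Selection and the Algorithm

Integration by parts in $\varepsilon$ gives $\mathcal C_r(h)=\mathbb E[2\partial_yh-h^2]$, which can be estimated without knowing $f$.

Fix a countable list $\mathcal H\subset\mathcal P_k$ whose coefficient vectors lie in $C_c^1(\mathbb R)^k$ and are dense in $C_c(\mathbb R)^k$ for the uniform norm. Let $\mathcal H_d$ contain those among its first $\lfloor\log d\rfloor$ members for which all $|c_l|$ and $|c_l'|$ are at most $\log d$. Then $\mathcal H_d\uparrow\mathcal H$.

**Algorithm 1.** The inputs are $n,d,R$ and $a\in(k,k+1)$.

1. Use the seed to divide the $n$ arrival positions uniformly at random into three groups. Their sizes are $n_1=\lceil n/\log d\rceil$, $n_2=\lceil d^{(a-1)/2}\rceil$ and $n_3=n-n_1-n_2$.
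2. *Updating part.*
   - On the first group, accumulate $\sum X_i\arctan Y_i$ and $\sum(1+Y_i^2)^{-1}$.
   - On the second group, store $X_i$ and the values $c_l(Y_i),c_l'(Y_i)$ for all $h\in\mathcal H_d$.
   - On the third group, accumulate (5) for all $h\in\mathcal H_d$.
3. *Estimation part.* Let $\Pi$ be the projection onto the ball of radius $R$. From the first group, compute
$$
\widetilde\theta=\Pi\left(\frac{\sum X_i\arctan Y_i}{\sum(1+Y_i^2)^{-1}}\right).
$$
Choose $\widehat h\in\mathcal H_d$ to maximize the average of $(2\partial_yh-h^2)(Y_i,X_i^\top\widetilde\theta)$ over the second group. From the third group, output
$$
\widehat\theta=\Pi\left(\frac{\sum\{X_i\widehat h(Y_i,X_i^\top\widetilde\theta)-\widetilde\theta\,\partial_v\widehat h(Y_i,X_i^\top\widetilde\theta)\}}{\sum\partial_y\widehat h(Y_i,X_i^\top\widetilde\theta)}\right).
$$

Observations with $|X_i|>n$ are skipped, and a ratio with zero denominator is set to zero. Each summand and each stored value is rounded to a multiple of $n^{-C_k}$, for a sufficiently large constant $C_k$.

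The algorithm uses $O\{(d^k+d^{(a+1)/2})\log^2n\}$ bits. Given the sample, the law of its output is the same in every arrangement.

## 4 Theoretical Analyses

### 4.1 The Exact Minimax Risk

**Assumption 1.** Model (1) holds with fixed $R>0$ and a fixed density $f>0$ whose logarithm is $L$-Lipschitz.

**Assumption 2.** The integer $k\ge1$ and the numbers $a\in(k,k+1)$ and $\delta>0$ are fixed. Moreover, $d\to\infty$ and $d^{a+\delta}\le n\le d^{1/\delta}$.

Assumption 1 says that the efficient error score is bounded, which is the usual meaning of robustness to outlying responses. It requires neither symmetry nor moments.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$
\lim_{d\to\infty}\mathfrak R^*(d^a)=\frac1{I_k(R)} .
$$
*More precisely, the following hold.*

*(i) The lower bound holds even if $f$ is known and only arrangements into two chunks are allowed.*

*(ii) Algorithm 1, which does not depend on $f$, attains the limit.*

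*(iii) If the data arrive in their original i.i.d. order, the normalized minimax risk with $d^a$ bits tends to $1/I$. So does the normalized minimax risk with the full data in memory.*

Thus increasing the memory from $d^{k+0.01}$ to $d^{k+0.99}$ bits brings no asymptotic gain. Lemma 1 shows that no step of this staircase reaches the oracle.

**Corollary 4.** *Under Assumption 1, fix $\delta\in(0,1)$ and suppose that $d\to\infty$, $d^{1+\delta}\le n\le d^{1/\delta}$ and $B\le n^{1-\delta}$. Then*
$$
\liminf\mathfrak R^*(B)\ge\frac1{I_{\lfloor1/\delta\rfloor}(R)}>\frac1I .
$$

If $\sigma^2=\operatorname{Var}\varepsilon$ is finite, least squares with an intercept has limiting normalized risk $\sigma^2$ and needs $O(d^2)$ sums. For strong signals, substantially more memory may be of no use.

**Corollary 5.** *Under Assumptions 1 and 2, with $\sigma^2<\infty$,*
$$
\lim_{R\to\infty}\lim_{d\to\infty}\mathfrak R^*(d^a)=\sigma^2
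$$
*in each of these cases: $k=2$; $k=3$ and $f$ is symmetric; $k\ge2$ and $\mathbb E\varepsilon^4=\infty$. If instead $\mathbb E\varepsilon^2=\infty$, the double limit is infinite for every $k$, although the oracle value $1/I$ is finite.*

**Remark 1.** Theorem 3 does not cover integer $a$, or memory between about $n$ bits and the size $nd$ of the data. Algorithm 1 relies on the Gaussian design. The lower bound automatically applies to any larger class of designs and error laws.

### 4.2 A Lower Bound by Decoys

The lower bound comes from a finite-sample inequality that does not involve regression. Fix a probability $Q$, numbers $1\le K\le\kappa$, and integers $N,\ell\ge1$. Put $M=N\ell$.

**Assumption 3.** For $\alpha\in\{1,\dots,N\}$ and $u\in[-K,K]^\ell$, the law $P_{\alpha,u}$ has a $Q$-density $p_{\alpha,u}\in[1/\kappa,\kappa]$. This density is jointly measurable and absolutely continuous in each $u_j$, with
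$$
\partial_{u_j}p_{\alpha,u}=n^{-1/2}p_{\alpha,u}s_{\alpha,u,j},\qquad P_{\alpha,u}s_{\alpha,u,j}^4\le\kappa .
$$

**Theorem 6.** *There is an absolute constant $\kappa_0$ with the following property. Let Assumption 3 hold with $\kappa\ge\kappa_0$, and let $B\ge1$. Take any functions $w_{\alpha j}$ with $\|w_{\alpha j}\|_Q^2\le\kappa$, and let $\Gamma$ be their $M\times M$ Gram matrix in $L^2(Q)$. Suppose that*
$$
\sqrt B\,\|\Gamma\|_{\rm HS}\le\kappa^{-6}M,\qquad n\ge\kappa^{12}(B\log n+M). \tag{6}
$$
*Then every $B$-bit algorithm satisfies*
$$
\sup_{\alpha,u}\frac1\ell\,\mathbb E^*_{\alpha,u}|\widehat u-u|^2\ge\frac{1-2/\kappa}{\mathcal J+\pi^2/K^2+3/\kappa},
\qquad
\mathcal J=\sup_{\alpha,u,j}\Big\|s_{\alpha,u,j}-\frac{w_{\alpha j}}{p_{\alpha,u}}\Big\|^2_{P_{\alpha,u}} .
$$
*This holds even if $\alpha$ is disclosed after the stream and only two-chunk arrangements are allowed.*

The proof selects a small first chunk that absorbs the component $w_{\alpha j}/p_{\alpha,u}$ of the score. Essentially only the information $\mathcal J$ then remains in the second chunk.

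The first chunk also carries independent perturbations for all the false values of $\alpha$. These *decoys* make its law exactly independent of the true $\alpha$. The algorithm has to divide its $B$ bits among $M$ coordinates without knowing which of them will matter.

**Remark 2.** The proof allows the estimator to see the whole second chunk. It therefore also applies when the observations arrive one at a time and only their order is adversarial.

### 4.3 General Models and Kolmogorov Widths

Let $\mathcal M$ be any nonempty class of pairs $(P,s)$ with
$$
1/\kappa\le dP/dQ\le\kappa,\qquad Ps=0,\qquad\|s\|_P=1,\qquad|s|\le\kappa .
$$
The sample comes from $P_u=(1+us/\sqrt n)P$ with $|u|\le\kappa$. The pair $(P,s)$ is disclosed only after the stream. Let $\operatorname{eff}(B)$ be the reciprocal of the minimax value of $\mathbb E^*(\widehat u-u)^2$ over $B$-bit algorithms. Define the width
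$$
\operatorname{wd}(m)=\inf_{V\subset L^2(Q),\ \dim V\le m}\ \sup_{(P,s)\in\mathcal M}\ \inf_{v\in V}\|s-v\|_P ,
$$
where $V$ ranges over linear subspaces.

**Theorem 7.** *There are absolute constants $C,\kappa_0$ such that, if $\kappa\ge\kappa_0$, $B\ge1$, $n\ge3$ and $n\ge\kappa^{75}B\log n$, then*
$$
1-\operatorname{wd}^2\Big(\frac B{8\log n}\Big)-\frac C\kappa\ \le\ \operatorname{eff}(B)\ \le\ 1-\operatorname{wd}^2(\kappa^{38}B)+\frac C\kappa .
$$
*The left-hand bound is achieved by storing sums of fixed functions.*

The exponents have not been optimized. In these local problems, storing fixed sums, as Chen, Fang and Lin (2022) do, matches every other algorithm up to $O(1/\kappa)$ in efficiency and a factor $O(\kappa^{38}\log n)$ in memory.

## 5 Examples

Lemma 1(iii) gives exact values of $I_k(\infty)/I$, the best efficiency relative to the oracle in the strong-signal limit.

| Error law | $I$ | $k=2,3$ | $k=4,5$ |
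|---|---|---|---|
| Standard Laplace | $1$ | $1/2$ | $7/12$ |
| Student $t(3)$ | $2/3$ | $1/2$ | $1/2$ |
| Standard Cauchy | $1/2$ | $0$ | $0$ |

For Laplace errors, $\psi=\operatorname{sign}$. The odd orthogonal polynomials $e$ and $e^3-12e$ have squared norms $2$ and $432$, and their inner products with $\psi$ are $1$ and $-6$. This gives $1/2$ and $1/2+36/432=7/12$. The other rows follow from Corollary 5.

Quantile regression at level $\tau$ is maximum likelihood for $f(e)=\tau(1-\tau)\exp\{-e(\tau-\mathbf 1\{e<0\})\}$. Here $I=\tau(1-\tau)$ and $\sigma^2=\tau^{-2}+(1-\tau)^{-2}$. For $2<a<3$, the best strong-signal efficiency is therefore $\tau(1-\tau)/\{\tau^2+(1-\tau)^2\}$. At $\tau=0.9$ this is about $11\%$.

## Appendix: Technical Proofs

### A.1 Proof of Lemma 1

(i) Let $\mu_{r,y}$ be the conditional law of $U$ given $Y=y$. We have $e^{-L|v|}\le f(y-v)/f(y)\le e^{L|v|}$. The density of $\mu_{r,y}$ with respect to $N(0,r^2)$ therefore lies between $C^{-1}e^{-L|v|}$ and $Ce^{L|v|}$, with $C$ independent of $y$.

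Let $h_r(y,\cdot)$ be the projection of $\psi(y-\cdot)$ onto the polynomials of degree less than $k$ in $L^2(\mu_{r,y})$. Its squared norm $\iota(r,y)$ is at most $L^2$. The moment matrix of $1,v,\dots,v^{k-1}$ is bounded below uniformly in $y$, so the coefficients of $h_r$ are bounded. The normal equations are (3). They show that the coefficients are Borel, that $h_r$ maximizes (2), and that $I_k(r)=\mathbb E\iota(r,Y)$.

(ii) For $r'>r$, write $U'=U+G$ with $G$ an independent normal variable. For fixed $g$ and $h\in\mathcal P_k$, the function $h(\cdot+g,\cdot+g)$ belongs to $\mathcal P_k$. Conditioning on $G$ gives $\mathcal C_{r'}(h)\le I_k(r)$, which proves monotonicity.

For $r>0$, the function $\iota(r,y)$ is bounded and continuous in $r$, and the density of $Y$ is $L^1$-continuous in $r$. Hence $I_k$ is continuous.

The identity $\mathbb E[\psi(\varepsilon)\arctan Y]=\mathbb E(1+Y^2)^{-1}>0$ gives $I_k(r)>0$. If $I_k(r)=I$, then $\psi$ agrees almost everywhere with a polynomial. Being bounded, it is constant, which contradicts the integrability of $f$. Polynomials are dense in $L^2(\mu_{r,y})$ because this law has exponential moments. Monotone convergence gives $I_k(r)\uparrow I$.

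(iii) Fix $z$. The conditional law $\mu_r'$ of $\varepsilon$ given $Y=rz$ has density proportional to
$$
f(e)\exp\{ze/r-e^2/(2r^2)\}.
$$
The exponential factor tends to one and is at most $e^{z^2/2}$. Moreover, $\iota(r,rz)$ is the maximum of $\mu'_r(2b\psi-b^2)$ over polynomials $b$ of degree less than $k$. Let $\iota_\infty$ be the limit claimed in the lemma. Testing with a fixed $b\in L^2(f)$ gives $\liminf\iota(r,rz)\ge\iota_\infty$.

Conversely, the maximizers $b_r$ satisfy $\mu'_rb_r^2\le L^2$, so their coefficients stay bounded. Along any subsequence on which they converge to a polynomial $b$, Fatou's lemma gives $\int b^2f\le\liminf\mu_r'b_r^2$. Also $\mu'_r(b_r\psi)\to\int b\psi f$, since the contribution of $\{|e|>t\}$ is at most $L^2\mu'_r(|e|>t)^{1/2}$. Hence $\limsup\iota(r,rz)\le\iota_\infty$.

Finally, the density of $Y/r$ converges in $L^1$ to $\varphi_1$, and $\iota\le L^2$. Integrating over $z$ proves the claim. ∎

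### A.2 The Information in a Short Summary

**Lemma 8.** *Let $Z_1,\dots,Z_m$ be i.i.d., and let $F$ be a vector-valued function with $|F|\le\rho$. Put $\Sigma=\mathbb E[FF^\top]$ and $S=\sum_i\{F(Z_i)-\mathbb EF\}$. If the statistic $T$ takes at most $2^B$ values, with $B\ge1$, then for an absolute constant $C$,*
$$
\mathbb E\big|\mathbb E[S\mid T]\big|^2\le C\big\{m\sqrt B\,\|\Sigma\|_{\rm HS}+B\rho^2\log(2m)\big\}.
$$

*Proof.* Write $F_i=F(Z_i)$ and $H=\sum_iF_iF_i^\top$. Let $e_t$ be a unit vector in the direction of $\mathbb E[S\mid T=t]$, and let $\sigma_i$ be independent random signs. Jensen's inequality and symmetrization give
$$
\mathbb E\big|\mathbb E[S\mid T]\big|^2\le\mathbb E\max_t\langle e_t,S\rangle^2\le4\,\mathbb E\max_t\Big(\sum_i\sigma_i\langle e_t,F_i\rangle\Big)^2\le CB\,\mathbb E\|H\|_{\rm op}.
$$
The last step holds because, given the sample, each of the at most $2^B$ sums is sub-Gaussian with variance proxy $\|H\|_{\rm op}$.

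We bound $\mathbb E\|H\|_{\rm op}$ by the argument of Rudelson (1999). Symmetric matrices $A_i$ acting on a space of dimension at most $m$ satisfy
$$
\mathbb E\Big\|\sum\sigma_iA_i\Big\|_{\rm op}\le\Big\{2\log(2m)\Big\|\sum A_i^2\Big\|_{\rm op}\Big\}^{1/2}
$$
(Tropp 2015, Theorem 4.1.1). Apply this on the span of the $F_i$ with $A_i=F_iF_i^\top$, for which $\sum A_i^2\preceq\rho^2H$. After symmetrization,
$$
\mathbb E\|H\|_{\rm op}\le m\|\Sigma\|_{\rm op}+2\rho\{2\log(2m)\,\mathbb E\|H\|_{\rm op}\}^{1/2}.
$$
Consequently,
$$
\mathbb E\big|\mathbb E[S\mid T]\big|^2\le CB\{m\|\Sigma\|_{\rm op}+\rho^2\log(2m)\}. \tag{7}
$$

We may assume $\Sigma\neq0$. Split $F$ orthogonally according to whether the eigenvalues of $\Sigma$ exceed $t=\|\Sigma\|_{\rm HS}/\sqrt B$. The eigenvalues above $t$ sum to at most $\|\Sigma\|_{\rm HS}^2/t$. By Jensen's inequality, that part contributes at most $m\sqrt B\|\Sigma\|_{\rm HS}$. Applying (7) to the other part completes the proof. ∎

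### A.3 Proof of Theorem 6

**Step 1: the arrangement.** Draw $\xi=(\xi_{\alpha j})\in\mathbb R^M$ with independent coordinates of law $\nu_K$. Independently draw $\alpha$ uniformly, and set $u=(\xi_{\alpha1},\dots,\xi_{\alpha\ell})$. The other coordinates of $\xi$ are the decoys.

Let $w$ be the vector of all the $w_{\alpha j}$, and define
$$
G=\{|w|^2\le\kappa^5M\},\qquad
\eta_\xi=\frac{2\kappa^2}{\sqrt n}\,\mathbf 1_G\,\xi^\top w,\qquad
q_\xi=\kappa^{-2}\Big(1+\tfrac12\tanh\eta_\xi\Big).
$$
With $\lambda_\xi=\mathbf 1_G\operatorname{sech}^2\eta_\xi\in[0,1]$, we have
$$
\tfrac12\kappa^{-2}\le q_\xi\le\frac2\kappa\,p_{\alpha,u},\qquad \nabla_\xi q_\xi=n^{-1/2}\lambda_\xi w. \tag{8}
$$
Since $Q|w|^2\le\kappa M$ and $1-\lambda_\xi\le\mathbf 1_{G^c}+\eta_\xi^2$, condition (6) gives
$$
\mathbb E_\xi Q(1-\lambda_\xi)\le\kappa^{-4}+4\kappa^5K^2M/n\le2\kappa^{-4}. \tag{9}
$$

Draw the sample from $P_{\alpha,u}$. Independently for each $i$, send $Z_i$ to $\mathcal D_1$ with probability $q_\xi(Z_i)/p_{\alpha,u}(Z_i)$, and otherwise to $\mathcal D_2$. This random arrangement is independent of the seed, so its risk is at most the risk under $\mathbb E^*$.

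Condition on the seed. Give the estimator $\alpha$, the chunk labels, the state $T$ after $\mathcal D_1$, and all of $\mathcal D_2$. Given the labels, the two chunks are independent, and $\mathcal D_1$ is i.i.d. with $Q$-density $q_\xi/Qq_\xi$. In particular, *given $\xi$, the joint law of the labels and $T$ does not depend on $\alpha$*.

**Step 2: the Fisher information.** Suppose that $\alpha$ is the true index, and abbreviate $p=p_{\alpha,u}$ and $s=s_{\alpha,u,j}$. The labels and $\mathcal D_2$ together amount to $n$ i.i.d. observations. Each equals a dummy symbol with probability $Qq_\xi$ and otherwise has subdensity $p-q_\xi$.

By the chain rule for Fisher information and (8), the information about $\xi_{\alpha j}$, with the other coordinates held fixed, is
$$
J_{\alpha j}(\xi)=J^T_{\alpha j}(\xi)+\frac{\{Q(\lambda_\xi w_{\alpha j})\}^2}{Qq_\xi}+\int\frac{(ps-\lambda_\xi w_{\alpha j})^2}{p-q_\xi}\,dQ. \tag{10}
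$$
Here $J^T_{\alpha j}$ is the information in $T$ given the labels.

**Step 3: the first two terms.** By Step 1, the numbers $J^T_{\alpha j}(\xi)$ are the diagonal entries of a single information matrix. Condition on the labels, and let $m\le n$ be the size of $\mathcal D_1$. If $m=0$, this matrix vanishes. Otherwise, the score of $T$ is $\mathbb E[S\mid T]$, with $S$ as in Lemma 8 for
$$
F=n^{-1/2}\lambda_\xi w/q_\xi .
$$
Under the density $q_\xi/Qq_\xi$, (8) gives $\Sigma\preceq4\kappa^4\Gamma/n$ and $|F|^2\le4\kappa^9M/n$. Lemma 8 and (6) now yield, for every $\xi$,
$$
\frac1M\sum_{\alpha,j}J^T_{\alpha j}(\xi)\le C\Big\{\frac{\kappa^4\sqrt B\|\Gamma\|_{\rm HS}}M+\frac{\kappa^9B\log(2n)}n\Big\}\le C\kappa^{-2}.
$$
Also $|Q(\lambda_\xi w)|^2\le\|\Gamma\|_{\rm op}\le\kappa^{-6}M$, so the average of the second term in (10) is at most $2\kappa^{-4}$. For $\kappa_0$ large, the two averages sum to at most $1/\kappa$.

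**Step 4: the third term.** By convexity,
$$
(s-\lambda_\xi w_{\alpha j}/p)^2\le(s-w_{\alpha j}/p)^2+(1-\lambda_\xi)s^2 .
$$
The Cauchy–Schwarz inequality and Assumption 3 give
$$
P_{\alpha,u}\{(1-\lambda_\xi)s^2\}\le\kappa\{Q(1-\lambda_\xi)\}^{1/2}.
$$
Using (9) and $p-q_\xi\ge(1-2/\kappa)p$, we see that the mean of the third term over $\xi$ is at most $(\mathcal J+2/\kappa)/(1-2/\kappa)$. Altogether,
$$
\frac1M\sum_{\alpha,j}\mathbb E_\xi J_{\alpha j}(\xi)\le\frac{\mathcal J+3/\kappa}{1-2/\kappa}.
$$

The likelihood of the disclosed data is a finite product of absolutely continuous functions of $\xi_{\alpha j}$, and its information is bounded. Apply Lemma 2 to $\xi_{\alpha j}$, conditionally on the other coordinates. Then average over those coordinates, over $(\alpha,j)$ and over the seed, using the convexity of $x\mapsto1/x$. This gives the stated bound. ∎

### A.4 Proof of Theorem 3(i)

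**Step 1: the submodels.** Fix $r\in(0,R)$, $\gamma\in(0,1/2)$, $K\ge1$ and $b\in(a,\min\{k+1,a+\delta\})$. Put
$$
d_1=\lceil\gamma d\rceil,\qquad \ell=d-d_1,\qquad N=\lfloor d^{b-1}\rfloor .
$$
Then $N\le d^k$ and $M=N\ell\asymp d^b$.

Independent uniform unit vectors $\omega,\omega'\in\mathbb R^{d_1}$ satisfy $\mathbb E(\omega^\top\omega')^{2k}\le Cd^{-k}$. We can therefore fix unit vectors $\omega_1,\dots,\omega_N$ with
$$
\sum_{\alpha,\alpha'}(\omega_\alpha^\top\omega_{\alpha'})^{2k}\le N+CN^2d^{-k}\le CN. \tag{11}
$$
Take $\theta=(r\omega_\alpha,u/\sqrt n)$ with $u\in[-K,K]^\ell$. Since $d/n\to0$, we have $|\theta|\le R$ for large $d$. Split $X=(X',X'')$ accordingly, and write
$$
X^\top\theta=U+\Delta,\qquad U=r\omega_\alpha^\top X',\qquad\Delta=u^\top X''/\sqrt n .
$$

**Step 2: bounded likelihood ratios.** Let $[\cdot]$ denote clipping to $[-t_n,t_n]$, where $t_n=2R\sqrt{\log n}$. Let $P_{\alpha,u}$ be the law of $(X,[X^\top\theta]+\varepsilon)$. Its $n$-fold product is within $2/n$ in total variation of the sample law in (1).

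Let $Q$ be the law at $\theta=0$, and put $\kappa=e^{Lt_n}$. Then $\kappa\to\infty$ and $\kappa=d^{o(1)}$. For large $d$, Assumption 3 holds with
$$
p_{\alpha,u}=\frac{f(Y-[U+\Delta])}{f(Y)},\qquad
s_{\alpha,u,j}=X_j''\,\psi(Y-U-\Delta)\,\mathbf 1\{|U+\Delta|<t_n\}.
$$

**Step 3: the hidden components.** Define
$$
\chi(y,v)=\frac{f(y-v)}{f(y)}\{\psi(y-v)-h_r(y,v)\},\qquad
w_{\alpha j}=X_j''\,\chi(Y,r\omega_\alpha^\top X').
$$
Lemma 1(i) gives $|\chi(y,v)|\le Ce^{(L+1)|v|}$, so $\|w_{\alpha j}\|_Q^2\le C$.

Let $H_l$ be the orthonormal Hermite polynomials. By (3), the expansion of $\chi$ starts at degree $k$:
$$
\chi(y,rz)=\sum_{l\ge k}g_l(y)H_l(z),\qquad\sum_{l\ge k}\int g_l^2f\le C .
$$
Under $Q$, the variables $X'$, $X''$ and $Y$ are independent. Hence
$$
Q(w_{\alpha j}w_{\alpha'j'})=\mathbf 1\{j=j'\}\sum_{l\ge k}(\omega_\alpha^\top\omega_{\alpha'})^l\int g_l^2f .
$$
By (11), $\|\Gamma\|_{\rm HS}^2\le CM$. Now $B/M\le Cd^{a-b}$, $M/n\le d^{b-a-\delta}$ and $\kappa=d^{o(1)}$. Both conditions in (6) therefore hold for large $d$.

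**Step 4: the remaining information.** We claim that $\mathcal J\to I_k(r)$. Take any sequence of triples $(\alpha,u,j)$. The squared norm in the definition of $\mathcal J$ equals
$$
\mathbb E_Q\left[(X_j'')^2\,\frac{\big\{p_{\alpha,u}\,\psi(Y-U-\Delta)\mathbf 1\{|U+\Delta|<t_n\}-\chi(Y,U)\big\}^2}{p_{\alpha,u}}\right]. \tag{12}
$$
All these variables can be realized on one probability space. Take $Y\sim f$, $U\sim N(0,r^2)$ and standard normal variables $X_j''$ and $G'$, all independent. Then $\Delta=b_1X_j''+b_2G'$ with $b_1^2+b_2^2\le K^2d/n\to0$.

On this space, $p_{\alpha,u}\to p_0:=f(Y-U)/f(Y)$ almost surely. Also $\psi(Y-U-\Delta)\to\psi(Y-U)$ in probability. This follows from the continuity of translation in $L^1_{\rm loc}$, since $Y-U$ has a density and is independent of $\Delta$.

The integrand in (12) is dominated by $C\exp\{C(|U|+|X_j''|+|G'|)\}$. Since $p_0\psi(Y-U)-\chi(Y,U)=p_0h_r(Y,U)$, the expression (12) tends to $\mathbb E_Q[p_0h_r^2]=I_k(r)$. The claim follows.

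**Step 5: conclusion.** Given $\widehat\theta$, let $\widehat u$ consist of the last $\ell$ coordinates of $\sqrt n\,\widehat\theta$, clipped to $[-K,K]$. Then $|\widehat u-u|^2\le n|\widehat\theta-\theta|^2$. Also $|\widehat u-u|^2/\ell\le4K^2$, so the change of law in Step 2 alters the corresponding risk by $o(1)$. Theorem 6 gives
$$
\liminf\mathfrak R^*(d^a)\ge\frac{1-\gamma}{I_k(r)+\pi^2/K^2}.
$$
Let $\gamma\downarrow0$, $K\to\infty$ and $r\uparrow R$, and use the continuity in Lemma 1(ii). ∎

### A.5 Proof of Theorem 3(ii) and (iii)

For large $d$, Algorithm 1 uses fewer than $d^a$ bits. Its output law does not depend on the arrangement, so we may treat its three groups as independent i.i.d. samples. Outside an event of probability $O(n^{-2})$, no observation is skipped. For $C_k$ large, rounding changes every average used by at most $n^{-2}$. This is absorbed in the bounds below.

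Call an event *typical* if its probability is $1-O(n^{-2})$, uniformly in $|\theta|\le R$. For $t\ge2$, the mean $\overline V$ of $m$ i.i.d. Euclidean vectors satisfies the Marcinkiewicz–Zygmund inequality
$$
\mathbb E|\overline V-\mathbb EV|^t\le C_tm^{-t/2}\,\mathbb E|V|^t. \tag{13}
$$
Since $n$ is polynomial in $d$, each deviation bound below follows from (13) and Markov's inequality with a large fixed $t$.

**The pilot.** By (4), $\mathbb E[X\arctan Y]=\theta\,\mathbb E(1+Y^2)^{-1}$. The last expectation is bounded away from zero on the ball. As $n\ge d^{1+\delta}$, typically $|\widetilde\theta-\theta|\le d^{-\delta/4}$.

**The selected score.** Put
$$
\beta_1(h,\vartheta)=\mathbb E_\theta\,\partial_yh(Y,X^\top\vartheta),\qquad
\beta_2(h,\vartheta)=\mathbb E_\theta\,h^2(Y,X^\top\vartheta).
$$
For $h\in\mathcal H_d$, both are $C\log^2d$-Lipschitz in $\vartheta$ on the ball. At $\vartheta=\theta$ we have $2\beta_1-\beta_2=\mathcal C_{|\theta|}(h)$.

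The criterion $\mathcal C_r$ is continuous under $L^4$ convergence of the variables $c_l(Y)$. The density of $\mathcal H$ and Lemma 1(ii) thus give
$$
\sup_{h\in\mathcal H}\mathcal C_r(h)=I_k(r)\ge I_k(R)\qquad(0\le r\le R).
$$
Each $\mathcal C_r(h)$ with $h\in\mathcal H$ is continuous in $r$. For $\gamma>0$, the sets
$$
\{r\in[0,R]:\max_{h\in\mathcal H_d}\mathcal C_r(h)>I_k(R)-\gamma\}
$$
are therefore relatively open. They increase with $d$ and cover $[0,R]$, so by compactness they eventually equal it.

Given $\widetilde\theta$, all the second-group averages are typically within $n_2^{-1/4}$ of their means. Hence there is a deterministic sequence $i_d\to I_k(R)$ such that, typically, $2\beta_1-\beta_2\ge i_d$ at $(\widehat h,\widetilde\theta)$. As $2\beta_1-\beta_2\le\beta_1^2/\beta_2$, this implies
$$
\beta_1\ge i_d/2,\qquad\beta_2/\beta_1^2\le1/i_d. \tag{14}
$$

**The final estimator.** Condition on the first two groups, and suppose that (14) holds. Put
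$$
W=X\widehat h-\widetilde\theta\,\partial_v\widehat h-\theta\,\partial_y\widehat h .
$$
Then $\mathbb EW=0$ by (4). Since $\operatorname{Var}|X|^2=2d$, the Cauchy–Schwarz inequality gives
$$
\mathbb E|W|^2\le d\beta_2+C\sqrt d\log^2d .
$$
Before projection, the error of the estimator is the third-group average of $W$ divided by that of $\partial_y\widehat h$. The denominator is typically within $n^{-1/4}$ of $\beta_1$. Projection does not increase the error and keeps it below $2R$ on the exceptional events. Therefore, uniformly in $\theta$,
$$
\frac nd\,\mathbb E|\widehat\theta-\theta|^2\le(1+o(1))\frac n{n_3}\Big(\frac1{i_d}+\frac{C\log^2d}{\sqrt d}\Big)+o(1)\longrightarrow\frac1{I_k(R)} .
$$
This proves (ii).

For (iii), fix any degree $k'$ and let the three groups be consecutive in the i.i.d. stream. The pilot is then available before the second group, and $\widehat h$ before the third. The required averages can be accumulated directly with $O(d\log n)$ bits. The preceding analysis gives limiting risk at most $1/I_{k'}(R)$, which tends to $1/I$ as $k'\to\infty$.

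Conversely, let the coordinates of $\sqrt n\,\theta$ be independent with law $\nu_K$. For large $d$ this prior is supported in the ball. Applying Lemma 2 to each coordinate shows that every full-data estimator has normalized maximal risk at least $1/(I+\pi^2/K^2)$. Let $K\to\infty$. ∎

### A.6 Proofs of Corollaries 4 and 5

For Corollary 4, it suffices to consider subsequences along which $\log n/\log d\to\nu\in[1+\delta,1/\delta]$. Choose a noninteger $a$ strictly between $\max\{1,(1-\delta)\nu\}$ and $\nu$. Eventually $B\le d^a$, and Assumption 2 holds with a smaller $\delta$. Apply Theorem 3 and Lemma 1(ii), noting that $\lfloor a\rfloor\le\lfloor1/\delta\rfloor$.

For Corollary 5, the double limit equals $1/I_k(\infty)$. A polynomial of degree $l$ belongs to $L^2(f)$ exactly when $\mathbb E\varepsilon^{2l}<\infty$. Since $\mathbb E\psi(\varepsilon)=0$, infinite variance gives $I_k(\infty)=0$.

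If the variance is finite, then $\mathbb E[\varepsilon\psi(\varepsilon)]=1$. The projection of $\psi$ onto affine functions thus has squared norm $1/\sigma^2$. No polynomial of higher degree is available if $\mathbb E\varepsilon^4=\infty$. For symmetric $f$, the quadratic term adds nothing, because $\psi$ is odd about the centre of symmetry. ∎

### A.7 Proof of Theorem 7

**The right-hand inequality.** Put $N=\lceil\kappa^{38}B\rceil$ and $D=\operatorname{wd}(\kappa^{38}B)$. We construct pairs $(P_\alpha,s_\alpha)\in\mathcal M$ and functions $w_\alpha$ successively for $\alpha=1,\dots,N$.

The span of $w_1,\dots,w_{\alpha-1}$ has dimension at most $\kappa^{38}B$. We can thus choose the next pair so that the residual $e_\alpha$ of $s_\alpha$, after projection onto this span in $L^2(P_\alpha)$, satisfies
$$
\|e_\alpha\|_{P_\alpha}^2\ge D^2-1/\kappa .
$$
Set $w_\alpha=e_\alpha\,dP_\alpha/dQ$. These functions are orthogonal in $L^2(Q)$ and satisfy $\|w_\alpha\|_Q^2\le\kappa$. Hence $\|\Gamma\|_{\rm HS}\le\kappa\sqrt N$.

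Since $|us_\alpha|/\sqrt n\le1/\kappa$, Assumption 3 and (6) hold with $\ell=1$, $K=\kappa$, and $\kappa^3$ in place of $\kappa$. Moreover,
$$
\mathcal J=\sup_{\alpha,u}\int\frac{(s_\alpha-e_\alpha)^2}{1+us_\alpha/\sqrt n}\,dP_\alpha\le\frac{1-D^2+1/\kappa}{1-1/\kappa}.
$$
Theorem 6 gives the inequality.

**The left-hand inequality.** Put $m=\lfloor B/(8\log n)\rfloor$. The case $m=0$ is trivial. Choose $V$ of dimension at most $m$ whose squared approximation error over $\mathcal M$ is at most $\operatorname{wd}^2(m)+1/\kappa$. Let $(\phi_l)$ be a $Q$-orthonormal basis of $V$, and put $G=\{\sum_l\phi_l^2\le\kappa^4m\}$. Then $Q(G^c)\le\kappa^{-4}$.

Store the sums of the functions $\phi_l\mathbf 1_G$, with each summand rounded to a multiple of $n^{-2}$. Each summand is at most $n$ in absolute value, so each sum needs at most $8\log n$ bits.

Once $(P,s)$ is disclosed, let $v$ be $\mathbf 1_G$ times the $L^2(P)$ projection of $s$ onto $V$. Since $P(s^2\mathbf 1_{G^c})\le1/\kappa$,
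$$
E:=2P(vs)-\|v\|_P^2=1-\|s-v\|_P^2\ge1-\operatorname{wd}^2(m)-2/\kappa .
$$
There is nothing to prove if $E\le1/\kappa$. Otherwise $\|v\|_P\ge P(vs)\ge1/(2\kappa)$. The estimator
$$
\widehat u=\frac{\sum_i\{v(Z_i)-Pv\}}{\sqrt n\,P(vs)}
$$
is unbiased under $P_u$, and its variance is at most
$$
(1+1/\kappa)\,\|v\|_P^2/\{P(vs)\}^2\le(1+1/\kappa)/E .
$$
The coefficients of $v$ in the stored functions have Euclidean norm at most $\sqrt\kappa$. Rounding therefore changes the numerator by at most $\sqrt{m\kappa}/n\le1$, and changes $\widehat u$ by at most $2\kappa/\sqrt n\le1/\kappa$. The estimator does not depend on the arrangement, so its risk under $\mathbb E^*$ is at most $(1+C/\kappa)/E$. ∎
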